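# Exponentially Long Runs of the Gradient Projection Method on Sparse/Affine Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beck and Teboulle proved that gradient projection finds an $s$-sparse solution of a linear system in $n$ unknowns at a linear rate under a scalable restricted isometry property, SRIP$(2s,\sqrt2)$, and they deduced a support stabilization result. We show how far these results can be improved for the longest constant stepsize that their theorem allows. For every $\alpha>1$, the method can visit $\lfloor n/(5s)\rfloor^{s-1}$ distinct supports under SRIP$(2s,\alpha)$, starting from the origin. For $\alpha<\sqrt3$ this is optimal up to the constant $5$. For every $\alpha>\sqrt3$, it can converge to the solution and yet need $2^{\Omega(s)}$ iterations to halve the objective, and deciding whether it converges to the solution is PSPACE-hard. The constant $\sqrt3$ is exact. We obtain similar exponential bounds for hard thresholding pursuit with inconsistent data and for the truncated power method.

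**Keywords:** Sparse/affine feasibility, gradient projection, iterative hard thresholding, support stabilization, scalable restricted isometry, exponential lower bound, PSPACE-hardness.

**AMS Subject Classification:** 90C26, 90C60, 68Q17

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and let $\mathcal C_s$ be the set of vectors with at most $s$ nonzero entries. We study the feasibility problem

$$(NCF)\quad\text{Find } x\in\mathcal C_s\text{ such that } Ax=b,$$

and the gradient projection method for $f(x)=\frac12\|Ax-b\|^2$,

$$(GP)\quad x_{k+1}\in P_{\mathcal C_s}\Big(x_k-\frac1T\nabla f(x_k)\Big).$$

The projection keeps $s$ entries of largest magnitude, so (GP) is also known as iterative hard thresholding [3].

Suppose that $\nu\|x\|\le\|Ax\|\le\mu\|x\|$ on $\mathcal C_{2s}$. Beck and Teboulle [2] showed that (GP) converges linearly when $\mu^2\le T<2\nu^2$. Their last result concerns the supports of the iterates after some unspecified time. Much of the subsequent literature gives conditions for fast convergence, or conditions that exclude spurious fixed points; see [6] and its references. For hard thresholding pursuit [8], which adds a least squares step to (GP), a restricted isometry condition even gives termination in $O(s)$ iterations on noiseless data [4]. One might therefore expect (GP) to change its support only a few times when $\mu/\nu$ is close to one. One might also expect that, for any bounded $\mu/\nu$, it either succeeds quickly or gets stuck quickly.

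We show that both expectations fail for $T=\mu^2$, the choice that gives the best rate in [2]. However close $\mu/\nu$ is to one, the number of supports visited can be comparable to that of an exhaustive search (Theorem 4.1). As soon as $\mu/\nu$ may exceed $\sqrt3$, a successful run can be exponentially long, and predicting success is PSPACE-hard (Theorem 4.2). The instances have rational data of polynomial bit size. To our knowledge these are the first such bounds for hard thresholding methods.

Exponential examples are known for the simplex method [10], the $k$-means method [17] and the Lasso path [13], and PSPACE-hardness is known for the first two [7, 15]. The closest constructions concern symmetric threshold networks. These can have exponentially long transients [9] and can simulate polynomial space computations [14]. We borrow from that literature the idea of driving nested counters with geometrically separated weights. Here the weight matrix must also be positive semidefinite, exactly $s$ units must be active at each time, and the optimal exponent leaves only one active unit for each digit of the counter.

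Our results concern the behavior of an algorithm, in contrast with hardness results for sparse least squares itself, such as [11]. Indeed, basis pursuit solves (NCF) whenever $\mu/\nu<1+\sqrt2$ [5].

Section 2 fixes the setting and gives the guarantees against which the lower bounds are measured. Section 3 introduces nested programs and realizes them by thresholding with a positive definite matrix. Section 4 proves the lower bounds. The appendix proves a corrected form of support stabilization.

## 2 Problem Statement and Motivation

### 2.1 The Setting

As in [2], SRIP$(2s,\alpha)$ means that there are $\nu,\mu>0$ with $\mu/\nu<\alpha$ and

$$\nu\|x\|\le\|Ax\|\le\mu\|x\|\qquad\text{for all }x\in\mathcal C_{2s}.$$

Unless stated otherwise, (NCF) is assumed to have a solution $\bar x$, which is then unique. With $M=I-A^TA/T$, the method reads

$$x_{k+1}\in P_{\mathcal C_s}(y_k),\qquad y_k=\bar x+M(x_k-\bar x).\tag{2.1}$$

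We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1_a$ for a coordinate vector.

**Definition 2.1.** An *$\alpha$-instance* is a feasible problem (NCF) with rational data that satisfies SRIP$(2s,\alpha)$ with $\mu=\|A\|_2=1$. On such an instance (GP) is run with $T=\mu^2=1$, in exact arithmetic.

We will specify instances through $M$ and $\bar x$.

**Lemma 2.1.** *Given a rational symmetric matrix with $0\preceq M\preceq\delta I$ and $\delta<1$, one can compute in polynomial time a rational $A$ with $A^TA=I-M$. It satisfies the SRIP inequalities with $\mu=1$ and $\nu=\sqrt{1-\delta}$.*

*Proof.* Gaussian elimination writes $I-M=\sum_i d_iu_iu_i^T$ with rational $u_i$ and rational $d_i>0$. A positive rational $p/q=pq/q^2$ is a sum of $O(\log(2pq))$ rational squares, because a power of two is a sum of at most two integer squares. Each square gives a row of $A$. □

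A coordinate is *idle* if the corresponding row of $M$ and the corresponding entries of $\bar x$ and $x_0$ vanish. It remains zero throughout the run. One idle coordinate ensures that $\|A\|_2=1$ and that $\mu=1$ is the best constant.

### 2.2 What Can Be Guaranteed

For sparse vectors, the range of linear convergence extends from $\sqrt2$ to $\sqrt3$. The constant $\sqrt3$ corresponds to the isometry constant $1/2$, which is familiar from the study of spurious local minima [19]. We include the short argument only to show that the lower bounds are sharp.

**Proposition 2.1.** *Let $\mu^2\le T<3\nu^2$ and $x_0\in\mathcal C_s$. Then $f(x_{k+1})\le\rho f(x_k)$ for all $k$, where $\rho<1$ depends only on $\nu^2/T$.*

*Proof.* Scale so that $T=1$, and put $\lambda=\nu^2\in(\frac13,1]$. Let $x=x_k$, $e=x-\bar x$ and $g=\nabla f(x)$. Choose $s$-element sets $S\supseteq\operatorname{supp}x$ and $\bar S\supseteq\operatorname{supp}\bar x$, and put $U=S\setminus\bar S$ and $J=\bar S\setminus S$. As in [2],

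$$f(x_{k+1})\le f(x)+\langle g,z-x\rangle+\tfrac12\|z-x\|^2\qquad\text{for all }z\in\mathcal C_s.$$

Define $\Delta\ge0$ by $\Delta^2=2(f(x)-f(x_{k+1}))$, so that $\Delta\le\|e\|$. Taking $z=(x-g)_S$ and $z=(x-g)_{\bar S}$ gives

$$\|g_S\|\le\Delta,\qquad \|g_J\|^2-\|e_U\|^2\le\Delta^2-2\langle g_U,e_U\rangle\le3\Delta\|e\|.$$

Let $\sigma>0$ solve $4\sigma(1+\sigma)=(1+\lambda)^2$. Since $\lambda>\frac13$, we have $\sigma<\lambda$. The principal block of $A^TA$ on $S\cup\bar S$ has its spectrum in $[\lambda,1]$. Hence

$$\|g_J\|^2+\lambda\|e\|^2\le(1+\lambda)\langle g,e\rangle\le(1+\sigma)\|g_J\|^2+\sigma\|e_J\|^2+2\Delta\|e\|.$$

The last two displays give $(\lambda-\sigma)\|e\|\le5\Delta$. Since $\|e\|^2\ge2f(x)$, we may take $\rho=1-(\lambda-\sigma)^2/25$. □

Corollary 4.3 of [2] asserts that eventually $\operatorname{supp}x_k\subseteq\operatorname{supp}\bar x$. This is correct when $\|\bar x\|_0=s$, but in general its proof yields only the reverse inclusion.

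**Example 2.1.** For $A=I$, $b=0$, $T=3/2$ and $0\ne x_0\in\mathcal C_s$, we have $\bar x=0$ and $x_k=3^{-k}x_0$.

The following replacement is proved in the appendix.

**Proposition 2.2.** *If $\mu^2<T<3\nu^2$, then $\operatorname{supp}x_k$ is eventually a fixed set containing $\operatorname{supp}\bar x$, however ties are broken.*

**Main question:** How many supports can (GP) visit before it settles, and how long can a successful run last once $\mu/\nu$ exceeds $\sqrt3$?

## 3 Nested Programs and Positive Definite Thresholding

### 3.1 Nested Programs

**Definition 3.1.** A *program* consists of disjoint nonempty finite ordered sets $V_1,\dots,V_L$, called *levels*, containing $N$ *sites* in total. The first site of a level is its *entry*. Each site $v\in V_\ell$ is of one of three kinds.

- A *halt* carries no further data.
- A *jump* has a successor $v^+>v$ in $V_\ell$. If $\ell\ge2$, it may be marked as a *reset*.
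- A *test* has two distinct successors $v^0,v^1>v$ in $V_\ell$. They are unmarked jumps and are successors of no other test. The test *watches* two disjoint subsets $Z_v^0,Z_v^1$ of one other level. If $\ell\ge2$, these consist of halts of level $\ell-1$. If $\ell=1$, they consist of tests of a higher level.

A *configuration* $S$ contains one site of each level, which we regard as the position of a token. The next configuration $F(S)$ is obtained by moving all tokens simultaneously, as follows. If the token of level $\ell+1$ is on a reset, the token of level $\ell$ goes to its entry. Otherwise:

- a token on a halt stays;
- a token on a jump $v$ goes to $v^+$;
- a token on a test $v$ goes to $v^i$ if $S$ meets $Z^i_v$, and stays if $S$ meets neither set.

The *run* is the sequence $S_{k+1}=F(S_k)$, where $S_0$ is the set of entries.

**Lemma 3.1.** *The following programs can be constructed in polynomial time. Each has an eventually constant run and a distinguished halt $a^*$ on its top level.*

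*(a) For integers $L,q\ge1$, a program with $L$ levels and $(4q+1)L$ sites whose run visits at least $q^L$ distinct configurations and then reaches $a^*$.*

*(b) For a quantified Boolean formula $\Phi$ with a 3-CNF matrix, a program whose run reaches $a^*$ if and only if $\Phi$ is true.*

*Proof.* A *call* on level $\ell\ge2$ consists of four consecutive sites $r,v,v^0,v^1$. Here $r$ is a reset with $r^+=v$, and $v$ is a test whose watched sets partition the halts of level $\ell-1$. When the token passes from $r$ to $v$, the token below is placed on its entry. The upper token waits on $v$ until the lower one halts, and then branches on the result.

In both programs, every level $\ell\ge2$ consists of calls followed by halts. The run is therefore an execution of nested subroutines: while a level executes a call made from above, all higher tokens wait on tests. Tokens move only forward unless they are reset. By induction on the level, each execution ends on a halt, with all lower tokens on halts.

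(a) Let level 1 be a chain of $4q$ jumps followed by a halt. Let every other level consist of $q$ successive calls followed by a halt. Every choice of one jump on level 1 and one test on each other level occurs in the run.

(b) Write $\Phi=Q_L\xi_L\cdots Q_2\xi_2\,\psi$. Every level ends with two halts, *yes* and *no*. Level $\ell\ge2$ has two calls, representing $\xi_\ell=0$ and $\xi_\ell=1$. If $Q_\ell=\exists$, the level answers *yes* when its first call does, and otherwise returns the answer of its second call. For $Q_\ell=\forall$, interchange *yes* and *no*.

Level 1 has one test for each occurrence of a literal in $\psi$. This test reads $\xi_\ell$ by watching the two tests of level $\ell$. A true literal leads to the next clause, or to *yes* after the last clause. A false literal leads to the next literal of its clause, or to *no* if there is none. Let $a^*$ be the halt *yes* of level $L$. □

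Deciding the truth of $\Phi$ is PSPACE-complete [16].

### 3.2 Realization by a Positive Definite Matrix

The main device is a positive definite matrix that penalizes backward moves and has no effect on forward moves. It can be multiplied by a large weight without disturbing the tests.

**Lemma 3.2.** *For every program one can compute in polynomial time an integer vector $\theta$ and a symmetric integer matrix $W_0\succeq2I$, with entries of $O(L\log(2N))$ bits, such that for every configuration $S$,*

$$(\theta+W_0\mathbf 1_S)_a\ge1\ \text{ if }a\in F(S),\qquad(\theta+W_0\mathbf 1_S)_a\le-1\ \text{ if }a\notin F(S).\tag{3.1}$$

*Proof.* Number the sites of $V_\ell$ as $1,\dots,|V_\ell|$. Put $w_1=1$, put $w_\ell=3$ for $\ell\ge2$, and let

$$\Lambda_\ell=(32N^2)^{2\ell},\qquad H_\ell=\frac{\Lambda_\ell}{32N},\qquad B_\ell=2N\Lambda_\ell .$$

Then $H_\ell\ge B_{\ell-1}+9$ for $\ell\ge1$. Let $W_0$ be the sum of the following four symmetric matrices, whose unspecified entries are zero.

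1. *Order.* On $V_\ell\times V_\ell$ use $\Lambda_\ell K_\ell$, where $K_\ell(a,v)=|V_\ell|+1-\max(a,v)$.

2. *Moves.* For $v\le a$ in $V_\ell$, the entries $(a,v)$ and $(v,a)$ equal
$$\begin{cases}
H_\ell&\text{if $v$ is a halt and $a=v$, or $v$ is a jump and $a=v^+$},\\
w_\ell&\text{if $v$ is a test and $a=v$},\\
-w_\ell&\text{if $v$ is a test and $a\in\{v^0,v^1\}$},\\
-H_\ell&\text{otherwise.}
\end{cases}$$

3. *Tests.* For a test $v\in V_\ell$ and $z\in Z^i_v$, give the pair $\{v^i,z\}$ weight $2w_\ell$ and the pair $\{v,z\}$ weight $-2w_\ell$. By Definition 3.1, no pair is assigned twice.

4. *Resets.* For a reset $r\in V_{\ell+1}$ and $a\in V_\ell$, give $\{r,a\}$ weight $B_\ell$ if $a$ is the entry, and weight $-B_\ell$ otherwise.

Set $\theta_a=-\Lambda_\ell K_\ell(a,a)$ for $a\in V_\ell$.

To prove (3.1), let $a\in V_\ell$, let $v$ be the site of $S$ on that level, and call $(\theta+W_0\mathbf 1_S)_a$ the *score* of $a$. Part 1 and $\theta$ together contribute $-\Lambda_\ell\max(v-a,0)$. Part 3 contributes at most $8$ in absolute value. If $a$ is a reset, the token below contributes $\pm B_{\ell-1}$ through part 4. These last two contributions total at most $H_\ell-1$ in absolute value.

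Suppose that the token above is on a reset. Its contribution $\pm B_\ell$ exceeds the sum of all the others in absolute value, and has the sign required by (3.1).

Suppose now that there is no reset from above. If $a<v$, the score is at most $-\Lambda_\ell+2H_\ell-1\le-1$. If $a\ge v$ and the entry in part 2 is $\pm H_\ell$, that entry determines the sign, as required.

It remains to consider a test $v$ and $a\in\{v,v^0,v^1\}$. None of these three sites is a reset. Part 2 and the weights that part 3 attaches to the test $v$ sum to $w_\ell$ if $a\in F(S)$, and to $-w_\ell$ otherwise. A further contribution occurs only if $a=v$, $\ell\ge2$, and $v$ is watched from level 1. It has absolute value at most $2=w_\ell-1$. This proves (3.1).

For positive definiteness, observe that $z^TK_\ell z=\sum_j(z_1+\dots+z_j)^2\ge\|z\|^2/4$. Now split $z\in\mathbb R^N$ into its parts $z^{(\ell)}$ on the levels. Since $2NB_\ell=\frac18\sqrt{\Lambda_\ell\Lambda_{\ell+1}}$,

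$$\begin{aligned}
z^TW_0z&\ge\sum_\ell\Big(\frac{\Lambda_\ell}4-NH_\ell-6N\Big)\|z^{(\ell)}\|^2-\sum_{\ell<L}2NB_\ell\|z^{(\ell)}\|\,\|z^{(\ell+1)}\|\\
&\ge\sum_\ell\Big(\frac{3\Lambda_\ell}{32}-6N\Big)\|z^{(\ell)}\|^2\ \ge\ 2\|z\|^2.\qquad\square
\end{aligned}$$

We say that a vector $y$ *selects* $S$ if $y_a\ge y_{a'}+1$ for all $a\in S$ and $a'\notin S$. This is unaffected by adding a multiple of $\mathbf 1$, which allows us to replace $\theta$.

**Corollary 3.1.** *Let $h=0$ or $h=L\mathbf 1_{S_0}$. One can compute in polynomial time a symmetric integer matrix $W\succeq I$ such that $h+W\mathbf 1_S$ selects $F(S)$ for every configuration $S$.*

*Proof.* Put $u=\theta-h/L$ and

$$W=LW_0+u\mathbf 1^T+\mathbf 1u^T+\|u\|^2\mathbf 1\mathbf 1^T.$$

Since $|S|=L$, the vectors $h+W\mathbf 1_S$ and $L(\theta+W_0\mathbf 1_S)$ differ by a multiple of $\mathbf 1$. Also $2\langle u,z\rangle\langle\mathbf 1,z\rangle+\|u\|^2\langle\mathbf 1,z\rangle^2\ge-\|z\|^2$, so $W\succeq(2L-1)I$. □

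## 4 Exponential Lower Bounds for the Gradient Projection Method

Each proof below uses a small rational parameter. The constants in the $O(\cdot)$ terms are independent of the iteration index and are bounded by a fixed polynomial in $N+\max_{a,a'}|W_{aa'}|$. For fixed $\alpha$, a sufficiently small parameter can therefore be chosen with polynomially many bits.

### 4.1 The Number of Supports

**Theorem 4.1.** *Fix $\alpha>1$, and start (GP) at $x_0=0$.*

*(a) For all $s\ge2$ and $n\ge5s$, there is an $\alpha$-instance of bit size polynomial in $n$, with a 1-sparse solution, on which (GP) meets no ties and visits at least $\lfloor n/(5s)\rfloor^{s-1}$ distinct supports.*

*(b) If $\alpha<\sqrt3$ and $2\le s\le n$, then on every $\alpha$-instance (GP) visits at most $(6n/s)^{s-1}+C_\alpha\log s$ distinct supports.*

*(c) On $\alpha$-instances for which no ties occur and the support stabilizes, it is PSPACE-hard to decide whether a given index belongs to the final support.*

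*Proof.* Take a program, and let $W$ be given by Corollary 3.1 with $h=L\mathbf 1_{S_0}$. Use one coordinate for each site and an extra coordinate $0$. Fix a rational $\lambda\in(0,\frac14)$ with $(1-2\lambda)^{-1/2}<\alpha$. Set

$$s=L+1,\qquad\bar x=\mathbf 1_0,\qquad c=\mathbf 1+\varepsilon h,\qquad M=\lambda\begin{pmatrix}1&\varepsilon c^T\\ \varepsilon c&\varepsilon W\end{pmatrix}.$$

For small $\varepsilon$, we have $\varepsilon W-\varepsilon^2cc^T\succ0$, and hence $0\prec M\preceq2\lambda I$. After adding an idle coordinate, Lemma 2.1 gives an $\alpha$-instance. We claim that

$$\operatorname{supp}x_{k+1}=\{0\}\cup S_k\qquad\text{for all }k\ge0.\tag{4.1}$$

We show by induction that $x_k-\bar x=\tau_k(1,\varepsilon z_k)$ with $0<|\tau_k|\le1$, where $z_0=0$ and, for $k\ge1$,

$$\operatorname{supp}z_k=S_{k-1},\qquad\|z_k-\mathbf 1_{S_{k-1}}\|_\infty\le\sqrt\varepsilon .$$

Initially $\tau_0=-1$. By (2.1),

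$$y_k=\bar x+\lambda\tau_k\big(1+\varepsilon^2c^Tz_k,\ \varepsilon(c+\varepsilon Wz_k)\big).$$

Coordinate $0$ of $y_k$ is at least $\frac12$ and the others are $O(\varepsilon)$, so coordinate $0$ is retained. The vector $c+\varepsilon Wz_k$ equals $\mathbf 1+\varepsilon h$ when $k=0$. For $k\ge1$ it equals

$$\mathbf 1+\varepsilon(h+W\mathbf 1_{S_{k-1}})+O(\varepsilon^{3/2}).$$

In both cases its entries are positive, and those in $S_k$ strictly exceed the others. Thus

$$\tau_{k+1}=\lambda\tau_k(1+\varepsilon^2c^Tz_k),\qquad z_{k+1}=\frac{(c+\varepsilon Wz_k)_{S_k}}{1+\varepsilon^2c^Tz_k}=\mathbf 1_{S_k}+O(\varepsilon).$$

This completes the induction and proves (4.1).

For (a), use Lemma 3.1(a) with $L=s-1$ and $q=\lfloor n/(5s)\rfloor$. Then $N\le n-2$, and we fill the remaining dimensions with idle coordinates. For (c), use Lemma 3.1(b) and ask about $a^*$.

For (b), we may assume that $\bar x\ne0$. Proposition 2.1 gives $\|x_k-\bar x\|^2\le\alpha^2\rho^ks\|\bar x\|_\infty^2$, with $\rho<1$ depending only on $\alpha$. After $O_\alpha(\log s)$ steps, every support therefore contains a fixed index at which $|\bar x_i|$ is largest. The number of such supports is at most

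$$\sum_{j\le s-1}\binom{n-1}{j}\le\Big(\frac{e(n-1)}{s-1}\Big)^{s-1}\le\Big(\frac{6n}s\Big)^{s-1}.\qquad\square$$

**Remark 4.1.** The lower bound also holds when $\|\bar x\|_0=s$, the case in which [2, Corollary 4.3] is correct. Since there are no ties, a sufficiently small perturbation of $\bar x$ preserves any given finite number of supports. We do not claim polynomial bit size for the perturbed solution.

### 4.2 The Number of Iterations

In Theorem 4.1, the entries being exchanged tend to zero at a linear rate. We now let the program control whether the solution is found at all.

**Theorem 4.2.** *Fix $\alpha>\sqrt3$.*

*(a) There is $c_\alpha>0$ with the following property. For every sufficiently large $s$, there are an $\alpha$-instance with $n\le3s$, of bit size polynomial in $s$, and a point $x_0\in\mathcal C_s\cap\{0,1\}^n$, such that $x_k\to\bar x$ and*

$$f(x_k)\ge0.99\,f(x_0)>0\qquad\text{for all }k\le2^{c_\alpha s}.$$

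*(b) Given an $\alpha$-instance and $x_0\in\mathcal C_s\cap\{0,1\}^n$, it is PSPACE-hard to decide whether $x_k\to\bar x$.*

*Both statements hold for every tie-breaking rule.*

By Proposition 2.1, statement (a) is false for $\alpha<\sqrt3$, and the answer in (b) is always yes for $\alpha\le\sqrt3$.

*Proof.* Choose $\frac23<\delta'<\delta<1$ with $(1-\delta)^{-1/2}<\alpha$. Take a program from Lemma 3.1, and add on top of it levels that consist of a single halt. This changes neither $N-L$ nor the behavior of the original levels. Add enough of them that $L\ge6$ and

$$\frac{N+L-1}{3L-3}\le\delta'.\tag{4.2}$$

It suffices that $L\ge C(N-L+1)$, where $C$ depends only on $\alpha$. Let $a^\circ$ be one of the added sites. It belongs to every configuration. Let $W$ be given by Corollary 3.1 with $h=0$.

*The instance.* Use one coordinate for each site and a further set $J$ of $p=L-1$ coordinates, and extend $W$ by zero. For small $t>0$, put

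$$s=L,\qquad\beta=2-t^4,\qquad D=L+\beta p,\qquad\bar x=-\beta\mathbf 1_J,\qquad x_0=\mathbf 1_{S_0},$$

$$d=t^3\mathbf 1_{a^*}+2t(\beta p\,\mathbf 1_{a^\circ}-\mathbf 1_J),\qquad M=\frac1D\mathbf 1\mathbf 1^T+t^5W+dd^T.$$

Then $D\ge3L-3$, so $L/D\le\frac25$. By (4.2), $0\preceq M\preceq(\delta'+O(t^2))I\preceq\delta I$. After adding an idle coordinate, we have an $\alpha$-instance.

*The method follows the program.* We claim that, up to and including the first time at which $a^*\in S_k$,

$$\operatorname{supp}x_k=S_k,\qquad\|x_k-\mathbf 1_{S_k}\|_\infty\le t^{9/2}.\tag{4.3}$$

Assume (4.3) at time $k$. Put $e_k=x_k-\bar x$ and $m_k=\langle\mathbf 1,e_k\rangle/D$. Then $|m_k-1|\le\frac25t^{9/2}$, and

$$\langle d,e_k\rangle=t^3x_k(a^*)+2t\beta p\,(x_k(a^\circ)-1)=t^3x_k(a^*)+O(t^{11/2}).\tag{4.4}$$

If $a^*\notin S_k$, then (2.1) gives

$$\begin{aligned}
y_k(a)&=m_k+t^5(W\mathbf 1_{S_k})_a+O(t^6)&&\text{for every site }a,\\
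y_k(j)&=-(1-t^4)+O(t^{9/2})&&\text{for }j\in J.
\end{aligned}$$

All sites exceed all coordinates of $J$ in magnitude. Among the sites, the $L$ largest entries are exactly those in $S_{k+1}$. Moreover $|y_k(a)-1|\le\frac25t^{9/2}+O(t^5)\le t^{9/2}$. This proves the claim.

Whenever (4.3) holds,

$$f(x_k)=\tfrac12\big(\|e_k\|^2-e_k^TMe_k\big)=\tfrac12\big((L+4p)-(L+2p)\big)+O(t^4)=p+O(t^4).\tag{4.5}$$

In particular, if $a^*$ is never reached, then $x_k$ does not converge to $\bar x$.

*Reaching $a^*$ releases the solution.* Let $k$ be the first time at which $a^*\in S_k$. By (4.4), $\langle d,e_k\rangle=t^3+O(t^{11/2})$. Hence

$$y_k(j)=-(1+t^4)+O(t^{9/2})\quad(j\in J),\qquad y_k(a)=1+O(t^{9/2})\quad(a\ne a^\circ\text{ a site}).$$

Since $|J|=s-1$, all of $J$ is retained, and $\|e_{k+1}\|_\infty\le\frac32$.

Now suppose that $J\subseteq\operatorname{supp}x_i$ and $\|e_i\|_\infty\le\frac32$. Then $e_i$ is $s$-sparse, so

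$$\|Me_i\|_\infty\le\big(L/D+O(t^2)\big)\|e_i\|_\infty\le\tfrac12\|e_i\|_\infty\le\tfrac34<\beta-\tfrac34.$$

Thus $J$ is retained again, and $\|e_{i+1}\|_\infty\le\frac12\|e_i\|_\infty$.

We have shown that $x_k\to\bar x$ if and only if the run reaches $a^*$. Lemma 3.1(b) now gives (b). For (a), use Lemma 3.1(a) with $q=2$ and $L_0=\lfloor s/(9C)\rfloor$ levels, so that $N-L=8L_0$, and pad the program to $s$ levels. By (4.5), the objective remains $p+O(t^4)$ for at least $2^{L_0}$ steps. □

**Corollary 4.1.** *For $\alpha>\sqrt3$, Theorem 4.2(b) remains true with $x_0=0$.*

*Proof.* In the instance above, add a first coordinate and increase $s$ by one. With $u=(1,\ \mathbf 1_{S_0}-\bar x+M\bar x)$, replace $\bar x$ by $(-t^{-6},\bar x)$ and $M$ by $(0\oplus M)+t^6uu^T$. From the origin,

$$y_0=(1-t^{-6},\ \mathbf 1_{S_0})+O(t^6).$$

The old coordinates of the first iterate therefore satisfy (4.3) with $S_0$. From then on the new coordinate is always retained, and the added term changes each entry of $y_k$ by $O(t^6\|e_k\|_\infty)$. All the estimates in the proof allow this change. □

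### 4.3 Two Related Methods

Hard thresholding pursuit (HTP) [8] chooses the set of $s$ largest entries, in magnitude, of $x_k-\nabla f(x_k)$. It takes $x_{k+1}$ to be the minimizer of $f$ among vectors supported on that set, and stops when the set repeats. Its $O(s)$ iteration bound for noiseless data [4] does not extend to termination on general data.

**Corollary 4.2.** *Fix $\alpha>1$. For $n\ge5s$, there are rational $A,b$ of polynomial bit size, satisfying SRIP$(2s,\alpha)$ and $\|A\|_2\le1$, on which HTP started at $0$ makes at least $\lfloor n/(5s)\rfloor^s$ iterations. Here (NCF) is not required to be feasible. Computing the final support of HTP under these assumptions is PSPACE-hard.*

*Proof.* Take $s=L$ and $h=L\mathbf 1_{S_0}$. Choose $A$ with $A^TA=I-\varepsilon W$, and $b$ with $A^Tb=c=\mathbf 1+\varepsilon h$. The least squares solution on a configuration $S$ is $(I-\varepsilon W_{SS})^{-1}c_S=\mathbf 1_S+O(\varepsilon)$. At that point,

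$$x-\nabla f(x)=c+\varepsilon Wx=\mathbf 1+\varepsilon(h+W\mathbf 1_S)+O(\varepsilon^2),$$

so the next set is $F(S)$. The first set is $S_0$. Apply Lemma 3.1, extending $W$ and $c$ by zero to dimension $n$. □

The truncated power method for sparse principal components [18, 12] iterates $x_{k+1}\propto P_{\mathcal C_s}(\Sigma x_k)$.

**Corollary 4.3.** *For $n\ge5s$, there are a rational $\Sigma\succ0$ of polynomial bit size and a starting point in $\mathcal C_s$ from which the truncated power method visits at least $\lfloor n/(5s)\rfloor^s$ distinct supports. Computing its final support from a given starting point is PSPACE-hard.*

*Proof.* Take $s=L$, $h=0$, $\Sigma=\mathbf 1\mathbf 1^T+\varepsilon W$ and $x_0=\mathbf 1_{S_0}$. Normalize the iterates to have sum $L$. If $x_k$ is supported on $S_k$ and $\|x_k-\mathbf 1_{S_k}\|_\infty\le\sqrt\varepsilon$, then

$$\Sigma x_k=L\mathbf 1+\varepsilon W\mathbf 1_{S_k}+O(\varepsilon^{3/2}).$$

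Hence $x_{k+1}$ is supported on $S_{k+1}$ and equals $\mathbf 1_{S_{k+1}}+O(\varepsilon)$. Apply Lemma 3.1, padding $\Sigma$ with an identity block. □

**Remark 4.2.** Our matrices have full column rank, but this is not essential for Theorems 4.1 and 4.2. Take the direct sum with a sufficiently wide matrix whose restricted constants lie in $[\nu,1]$. The system becomes underdetermined, while $\nu$, $\mu$ and the iterates are unchanged. The same runs also occur with the backtracking rule of [2]. An additional orthogonal column of norm slightly above one makes $T_0=1$ admissible, and backtracking is never triggered, because every step satisfies $\|A(x_{k+1}-x_k)\|\le\|x_{k+1}-x_k\|$.

**Remark 4.3.** The constructions use near ties and are tuned to the stepsize. We make no claim for random data, or for $T\ge(1+\gamma)\mu^2$ with fixed $\gamma>0$. We do not know whether, for such $T<3\nu^2$, the number of support changes is bounded by a polynomial in $n$.

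## Appendix

We prove Proposition 2.2 using the following case of [1, Theorem 2.9]. Let $\Psi$ be semialgebraic and continuous on its compact domain. Suppose that, for some $c_1,c_2>0$, a sequence in that domain satisfies

$$\Psi(z_k)-\Psi(z_{k+1})\ge c_1\|z_{k+1}-z_k\|^2,\qquad\operatorname{dist}(0,\partial\Psi(z_{k+1}))\le c_2\|z_{k+1}-z_k\|,$$

where $\partial$ is the limiting subdifferential. Then the sequence converges.

*Proof of Proposition 2.2.* On $\mathcal C_{2s}$ we have $z^TMz\ge\gamma\|z\|^2$, where $\gamma=1-\mu^2/T>0$. For $|J|\le s$, let

$$\mathcal K_J=\{z:\ |J\cup\operatorname{supp}z|\le s\}.$$

Call a sequence in $\mathcal K_J$ a *$J$-orbit* if $e_{k+1}\in P_{\mathcal K_J}(Me_k)$ for all $k$. By Proposition 2.1, $x_k\to\bar x$. Thus a tail of $e_k=x_k-\bar x$ is a $J$-orbit with $J=\operatorname{supp}\bar x$, and eventually $\operatorname{supp}x_k=J\cup\operatorname{supp}e_k$. It suffices to show that $J\cup\operatorname{supp}e_k$ is eventually constant for every $J$ and every $J$-orbit. We use induction on the dimension of the span of the orbit.

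If some $e_k=0$, the claim is clear. Otherwise put $z_k=e_k/\|e_k\|$. Then $z_{k+1}$ maximizes $\langle Mz_k,z\rangle$ over the unit vectors of $\mathcal K_J$. Let $\Psi(z)=-\frac12z^TMz$ on those vectors, and $\Psi=+\infty$ elsewhere. Optimality of $z_{k+1}$ gives

$$\Psi(z_k)-\Psi(z_{k+1})\ge\tfrac\gamma2\|z_{k+1}-z_k\|^2,\qquad M(z_k-z_{k+1})\in\partial\Psi(z_{k+1}).$$

Hence $z_k$ converges to a unit vector $z^*$.

Let $J'=J\cup\operatorname{supp}z^*$. Eventually $J'\subseteq J\cup\operatorname{supp}e_k$, so a tail of the sequence is a $J'$-orbit. If $|J'|=s$, we are done.

Suppose that $|J'|<s$. Passing to the limit gives $\rho z^*\in P_{\mathcal K_J}(Mz^*)$, where $\rho=\langle z^*,Mz^*\rangle$. This projection uses fewer than $s$ coordinates, so it discards no nonzero entry, and $Mz^*=\rho z^*$. Since $z^*$ is supported in $J'$, we have $\langle e_{k+1},z^*\rangle=\rho\langle e_k,z^*\rangle$ on the tail. Therefore

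$$e_k'=e_k-\langle e_k,z^*\rangle z^*$$

is also a $J'$-orbit, and it agrees with $e_k$ outside $J'$. Its span has smaller dimension, because $z^*$ belongs to the span of the original orbit. The induction hypothesis completes the proof. □
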